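# The Price of Hybrid Partitioning in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In hybrid federated learning, each client holds some features of some samples. We prove that this setting is inherently harder than horizontal or vertical federated learning. Consider a linear model with Lipschitz losses, regularization $\lambda$, accuracy $\varepsilon$ and $K$ clients, and let $\kappa=1/(\lambda\varepsilon)$. When $K$ is at least polylogarithmic in $\kappa$ and $\kappa$ exceeds $\sqrt K$ by a polylogarithmic factor, the worst-case number of client participations is $\tilde\Theta(K^{5/6}\kappa^{1/3})$. Horizontal and vertical partitions need only $\tilde O(K+K^{2/3}\kappa^{1/3})$. More generally, the price of a hybrid partition is the cube root of a simple combinatorial parameter. The upper bound comes from a primal-dual algorithm for arbitrary rectangular partitions. The lower bound holds for all randomized protocols, whatever the clients compute and however they encode their messages.

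## 1 Introduction

Federated learning (FL) trains a model on data that are spread over many clients and coordinated by a server. Contacting a client is expensive, while local computation is comparatively cheap. A basic measure of cost is therefore the number of times that clients must participate.

The data form a table with samples as rows and features as columns. Horizontal FL divides the table by rows and vertical FL divides it by columns. Hybrid FL divides it in both directions, as happens when several hospitals each record different measurements on overlapping groups of patients.

Overman, Blum, and Klabjan (2024) gave an algorithm, HyFDCA, that converges to the centralized optimum on any rectangular partition when all clients participate. They also analyzed incomplete participation in the horizontal and vertical cases, and explained why those proofs do not extend to the hybrid case. This raises the question of whether the difficulty belongs to their method or to hybrid data.

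We show that hybrid data carry an intrinsic cost, and we determine its worst-case size. We count a participation as one exchange of messages whose length is the number of samples plus the number of features on the client. Up to constants and encryption overhead, this is the message size of HyFDCA. We assign to each partition a *mixing number* $a\in[1,\sqrt K]$, which is $1$ for horizontal and vertical partitions and $\sqrt K$ for a square grid.

The contributions are the following.

1. We prove that $\tilde\Omega((aK^2\kappa)^{1/3})$ participations are necessary on explicit partitions, for mixing numbers ranging from polylogarithmic to $\sqrt K$. There is no oracle or linear-span assumption.
2. We give an algorithm that uses $\tilde O(K+(aK^2\kappa)^{1/3})$ participations on every rectangular partition. For $\kappa\ge K$, the two bounds separate hybrid FL from both horizontal and vertical FL by a factor $K^{1/6}$, up to logarithms.
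3. We show that a $d\times d$ linear system with condition number $\chi$, divided over a square grid of $K$ clients, requires $\tilde\Theta(\min\{d^2,\sqrt K\,d\chi\})$ bits.

Section 2 reviews earlier work. Section 3 defines the model and the algorithm. Section 4 states the theorems and explains the lower bound. The proofs follow the references.

## 2 Related Work

HyFDCA builds on CoCoA (Jaggi et al. 2014) and D3CA (Nathan and Klabjan 2017). Its guarantee corresponds to order $K\kappa$ participations at best. Other methods for data divided in both directions include block-splitting ADMM (Parikh and Boyd 2014), HyFEM (Zhang et al. 2020), and the multimodal method of Wu, Liang, and Shi (2026). DSCOVR (Xiao et al. 2019) updates one random block of a grid at a time. After smoothing the losses, its accelerated version uses $\tilde O(K+K^{3/4}\sqrt\kappa)$ block updates on a square grid with equally weighted blocks.

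The closest algorithmic result is by Jin et al. (2025). By reusing samples, they solve smooth finite sums with $\tilde O(\sqrt{\kappa/s})$ full gradients and $\tilde O(s)$ sampled rows. This already gives our upper bound with $a$ replaced by the largest number of clients that share a sample. In particular, it covers horizontal partitions and square grids. That number can be $K$ when $a=1$, and we remove this loss by also sampling columns. Our main contribution is the matching lower bound.

Known lower bounds that depend on conditioning generally restrict the algorithm. Arjevani and Shamir (2015) make a structural assumption on local computation. Woodworth and Srebro (2016) and Braverman et al. (2020) count oracle queries. Dagan, Kur, and Shamir (2019) prove quadratic memory bounds for one-pass streaming. Bit lower bounds for interactive protocols are given by Vempala, Wang, and Woodruff (2020) and Ghadiri et al. (2024). The quadratic ones rest on exact solution of linear systems and give no trade-off with $\kappa$. We know of no earlier polynomial separation in client participations between hybrid FL and the other two settings.

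Our lower bound follows the general plan of the generalized discrepancy method (Klauck 2007). It constructs a test function that correlates with the answer but not with the output of any short protocol. The test uses coefficients of characteristic polynomials of random unitary matrices, studied by Diaconis and Gamburd (2004), together with weights modeled on the mollifier of Selberg (1942).

## 3 The Primal-Dual Algorithm

Let $X\in\mathbb R^{N\times M}$ have rows $x_i$. The problem is

$$\min_{w\in\mathbb R^M}P(w)=\frac\lambda2\|w\|^2+\frac1N\sum_{i=1}^N l_i(x_i^Tw).\tag{1}$$

**Assumption 1.** Each $l_i$ is convex and $1$-Lipschitz, and $\|x_i\|\le1$. The losses, including any labels, are known to everyone. We write $\kappa=1/(\lambda\varepsilon)$ and assume $\kappa\ge2$.

**Assumption 2.** Client $k$ holds the entries of $X$ in a rectangle $\mathcal I_k\times\mathcal M_k$. These $K$ rectangles partition the table. The partition, called the *layout*, is known to everyone.

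In one *participation*, the server selects a client $k$ and sends it $|\mathcal I_k|+|\mathcal M_k|$ words, and the client replies with the same number of words. A word has $\lceil\log_2(NM\kappa)\rceil$ bits. Selection may be adaptive, computation is unlimited, and clients may keep state.

A protocol *solves* (1) if, on every instance, the server outputs $\hat w$ with $P(\hat w)-\min P\le\varepsilon$ with probability at least $2/3$. Its cost is its maximum number of participations. Tildes hide powers of $\log(NM\kappa)$.

The *mixing number* of a layout is

$$a=\max_{p,p'}\sum_{k=1}^K\min\{p(\mathcal I_k),\,p'(\mathcal M_k)\},$$

where $p$ and $p'$ are probability distributions on samples and on features. It is at most the largest number of clients sharing a sample, and at most the largest number sharing a feature. An $R\times Q$ grid has $a=\min\{R,Q\}$. Since $\sum_kp(\mathcal I_k)p'(\mathcal M_k)=1$, Cauchy–Schwarz gives $1\le a\le\sqrt K$ for every layout.

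### 3.1 The Core-Preconditioned Dual Method

Replace $w$ by $w/\varepsilon$ and $l_i(\cdot)$ by $l_i(\varepsilon\,\cdot)/\varepsilon$. We may then assume $\varepsilon=1$ and $\lambda=1/\kappa$. Let $\tilde l_i$ be the Moreau envelope of $l_i$ with parameter $1$. It is $1$-smooth and $1$-Lipschitz, and $l_i-\frac12\le\tilde l_i\le l_i$.

Put $A=X/\sqrt N$, so that $\|A\|_F\le1$, and put $\phi(v)=\frac1N\sum_i\tilde l_i(\sqrt Nv_i)$. Its conjugate is $\phi^*=\psi+\frac12\|\cdot\|^2$, where $\psi$ is convex and separable and has domain inside the unit ball. The Fenchel dual of the smoothed problem is

$$\min_y\ \psi(y)+\tfrac12y^T(I+\kappa AA^T)y,\qquad w^*=-\kappa A^Ty^*.\tag{2}$$

A *sweep* consists of $O(1)$ participations of every client. One sweep multiplies a vector by $A$ or by $A^T$.

Fix $s\in[1,\kappa]$ and let $\beta=\kappa/s$. We precondition (2) with $\beta I+\kappa\tilde A\tilde A^T$, where $\tilde A$ consists of sampled columns of $A$. A proximal step from a point $\bar y$ with gradient $v$ is dual to minimizing

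$$\mathcal Q(u)=\frac{\|u\|^2}{4\kappa}+\max_y\Big\{-\langle\tilde Au,y-\bar y\rangle-\psi(y)-\langle v,y\rangle-\beta\|y-\bar y\|^2\Big\}.\tag{3}$$

Write $y(u)$ for the maximizer in (3). The server minimizes $\mathcal Q$ by stochastic variance-reduced gradient descent (SVRG), always with the same list of rows. Apart from sweeps, it therefore needs only the entries that lie in both a sampled row and a sampled column. We call this submatrix the *core*.

**Algorithm 1.**

1. Compute the column norms of $A$ in one sweep. Draw $s'=O(s\log(2N))$ columns independently, with probabilities $p_j$ proportional to squared norm. Scale each drawn column by $(s'p_j)^{-1/2}$ to form $\tilde A$.
2. Compute the row norms of $\tilde A$ in one sweep. Draw a list of $\tilde O(s)$ rows independently, with probabilities proportional to squared norm.
3. Collect the core from the clients that hold it.
4. Set $y^0=\bar y\in\arg\min\psi$ and $\gamma=1/(3\beta)$. For $j=1,\dots,\tilde O(\sqrt\beta)$:
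   - Compute $v=(I+\kappa AA^T)\bar y$.
   - Minimize (3) by SVRG with the stored list. Round the result to a fine grid with a fresh random shift, and call it $u$.
   - Set $y^j=y(u)$ and $\bar y=y^j+\frac{1-\sqrt\gamma}{1+\sqrt\gamma}(y^j-y^{j-1})$.
5. Output $-\kappa A^Ty^j$ for the last $j$.

Squared-norm sampling is due to Frieze, Kannan, and Vempala (2004). Reusing the list follows Jin et al. (2025), and the random rounding that justifies it goes back to Saks and Zhou (1999).

The order of replies within a sweep does not matter. If the server must wait for unavailable clients, the number of participations is unchanged. Unlike HyFDCA, Algorithm 1 reveals some data entries to the server, and we make no privacy claim for it. The lower bounds do apply to protocols that use encryption.

## 4 Convergence Analysis

### 4.1 Hybrid Federated Setting with an Arbitrary Layout

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 with $s=\min\{\kappa,(K^2\kappa/a^2)^{1/3}\}$ solves (1) with*

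$$\tilde O\big(K+(aK^2\kappa)^{1/3}\big)$$

*participations.*

### 4.2 Hybrid Federated Setting with an Arbitrary Protocol

Define the layout $\mathcal L(g,R,b)$ as follows. Place $g$ square grids along the diagonal of the table. Each grid has $R\times R$ clients, and each of these clients holds a $2b\times2b$ block. The cells to the left and right of each grid belong to at most two further clients. Then

$$gR^2\le K\le gR^2+2g,\qquad R\le a\le R+2.$$

For $g=1$ this is the ordinary square grid.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Suppose that $\kappa\ge C$, $R\ge\log^C\kappa$ and $\kappa\ge gR\log^C\kappa$. Then for some $b$ with $2gRb\le\kappa$, every protocol that solves (1) on $\mathcal L(g,R,b)$ uses at least*

$$(aK^2\kappa)^{1/3}/\log^C\kappa$$

*participations. This holds for absolute-error losses, even with shared randomness and server messages of unlimited length.*

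Taking $g=1$ and combining the two theorems gives the separation.

**Corollary.** *For a suitable absolute constant $C$, let $\kappa\ge C$, $K\ge\log^C\kappa$ and $\kappa\ge\sqrt K\log^C\kappa$. The worst-case cost over rectangular layouts with at most $K$ clients is $\tilde\Theta(K^{5/6}\kappa^{1/3})$, and a square grid attains it. Every horizontal or vertical layout has cost $\tilde O(K+K^{2/3}\kappa^{1/3})$.*

The proof of Theorem 2 rests on two observations.

The first explains the cost of splitting in both directions. Given a transcript, the clients' independent inputs remain independent. Their deviations from fresh Gaussian matrices therefore have a block-diagonal variance. Subspaces spanned by vectors supported in single blocks have short descriptions, so they cannot be aligned with one another after random rotations. A protocol may learn many directions in each block and still control very few directions of the whole matrix.

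The second converts this into hardness. Control of far fewer than $t$ directions barely affects the $t$-th exterior power of a unitary matrix. The $t\times t$ minors of a product of such matrices then have exponentially small conditional means. We build from these minors a vector that correlates strongly with the solution of (1).

Theorem 2 shows that Theorem 1 is optimal as a function of $(K,a,\kappa)$ in the stated range. It does not show optimality on every individual layout. In particular, we do not prove a matching lower bound for horizontal or vertical layouts, and the separation does not need one. The logarithmic exponents are large and have not been optimized.

### 4.3 Linear Systems on a Square Grid

The same argument gives a bound that involves no convention about message size.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $d=2Rb\ge C$, and suppose $R,b,\chi\ge\log^Cd$ and $\chi\le d$. Let a $d\times d$ matrix $X$ with singular values in $[1/\chi,1]$ be divided equally over an $R\times R$ grid, and let $y$ be public. The worst-case number of bits needed for the server to find $\hat w$ with $\|\hat w-X^{-1}y\|\le\|X^{-1}y\|/d$, with probability $2/3$, is*

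$$\min\{d^2,\ Rd\chi\}$$

*up to powers of $\log d$. The lower bound counts only bits sent by clients.*

Thus one cannot substantially improve on the better of two simple methods: running an accelerated iteration with all $K=R^2$ clients, or sending the whole matrix.

## A Proofs

Throughout, $c$ and $C$ are positive absolute constants whose values may change. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|Z\|_{(t)}$ for the sum of the $t$ largest singular values of $Z$. We use five published results.

**Fact 1** (Schmidt, Le Roux, and Bach 2011, Proposition 4). Let $f$ be $2$-smooth and $2\gamma$-strongly convex in a Euclidean norm, and let $\psi$ be closed and convex. Run accelerated proximal gradient on $f+\psi$ with step $1/2$, momentum $\frac{1-\sqrt\gamma}{1+\sqrt\gamma}$, and gradient errors of dual norm at most $\eta$. The gap after $j$ steps is $O((1-\sqrt\gamma)^j\,\mathrm{gap}_0+\eta^2/\gamma^2)$.

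**Fact 2** (Xiao and Zhang 2014, Theorem 1). Consider a $\mu$-strongly convex regularizer plus a sum of convex $L_i$-smooth functions. One epoch of proximal SVRG divides the expected gap by $8$. It uses one full gradient and $O(1+\sum_iL_i/\mu)$ indices, drawn independently with probabilities proportional to $L_i$ up to constant factors.

**Fact 3** (Talagrand 1996). Any law $\nu$ on a Euclidean space can be coupled with $\nu_0=N(0,I/n)$ so that the mean squared distance is at most $\frac2n\mathrm{KL}(\nu\|\nu_0)$.

**Fact 4** (Meckes and Meckes 2013, Corollary 17). Let $F$ be a function of independent Haar matrices in $\mathrm U(n)$ that is $1$-Lipschitz for the $\ell_2$-sum of Frobenius distances. Then $\Pr(F\ge\mathbb EF+x)\le\exp(-nx^2/12)$.

**Fact 5** (Tropp 2016, Theorem I). Independent centered Hermitian $n\times n$ matrices $Z_j$, with $n\ge2$, satisfy

$$\mathbb E\Big\|\sum_jZ_j\Big\|\le C\log n\,\Big(\Big\|\sum_j\mathbb EZ_j^2\Big\|^{1/2}+\big(\mathbb E\max_j\|Z_j\|^2\big)^{1/2}\Big).$$

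### A.1 Proof of Theorem 1

*Precision.* Let $\delta$ be a sufficiently small inverse polynomial in $NM\kappa$. The clients first round their entries toward zero to multiples of $\delta$. The minimizer and the output have norm at most $\kappa$, so the effect on $P$ is negligible. If $A=0$, the server outputs zero.

We have $\|y^j\|\le1$ and $\|\bar y\|\le3$. Differentiating (3) gives

$$\nabla\mathcal Q(u)=u/(2\kappa)-\tilde A^T(y(u)-\bar y).$$

Hence the minimizer $u^*$ of $\mathcal Q$ has norm at most $8\kappa$, and we run SVRG on that ball. All transmitted vectors then have polynomial norm. A sweep therefore computes each product deterministically to any prescribed inverse-polynomial accuracy.

*The preconditioner.* Let $W=AA^T+I/s$. The matrix $W^{-1/2}(\tilde A\tilde A^T+I/s)W^{-1/2}$ has mean $I$. It is a sum of $s'$ independent positive semidefinite terms, each of norm at most $(s+1)/s'$. By the matrix Chernoff bound (Tropp 2012), its eigenvalues lie in $[1/2,3/2]$ with probability at least $0.9$. On this event, $B=\beta I+\kappa\tilde A\tilde A^T$ satisfies

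$$\frac2{3\beta}B\preceq I+\kappa AA^T\preceq2B.$$

So Fact 1 applies to (2) in the $B$-norm with $\gamma=1/(3\beta)$.

For any $u$, the optimality condition for $y=y(u)$ can be written as

$$0\in\partial\psi(y)+\big(v+2\kappa\tilde A\nabla\mathcal Q(u)\big)+2B(y-\bar y).$$

Thus $y(u)$ is an exact proximal step with a gradient error of norm $O(\kappa\|u-u^*\|)$. Rounding errors in $v$ and $\tilde Au$ enter in the same way.

*The ideal run.* Define the ideal run to be Algorithm 1 with SVRG replaced by exact minimization of $\mathcal Q$. The minimizer is still rounded to the shifted grid, whose spacing we take to be $\delta$. The initial dual gap is at most $\kappa$. By Fact 1, after $\tilde O(\sqrt\beta)$ steps the ideal run has $\|y-y^*\|\le1/(2\kappa)$.

Its output is then within $1/2$ of the minimizer of the smoothed primal objective. That objective is $2$-smooth, so its gap is at most $1/4$. The gap in $P$ is at most $3/4$ plus negligible rounding errors.

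*The actual run.* The second term of (3) is a sum of convex $1/(2\beta)$-smooth functions of the coordinates of $\tilde Au$. Since $\|\tilde A\|_F=\|A\|_F\le1$, their smoothness constants as functions of $u$ sum to at most $1/(2\beta)$. With $\mu=1/(2\kappa)$, an epoch in Fact 2 uses $O(s)$ rows.

An error $\eta$ in the full gradient makes the epoch an exact epoch for $\mathcal Q+\langle\eta,\cdot\rangle$. By strong convexity, the gap of either function is at most twice that of the other plus $4\kappa\|\eta\|^2$. Each epoch therefore halves the expected gap, up to $O(\kappa\|\eta\|^2)$. For any subproblem fixed independently of the row list, $\tilde O(1)$ epochs give distance at most $\delta^2$ from $u^*$ with probability $1-\delta$.

Given $\tilde A$, the subproblems of the ideal run are independent of the row list. Each shift is fresh, so $u^*$ lies within $\delta^2$ of a rounding boundary with probability at most $2s'\delta$. By a union bound, with probability at least $0.9$, SVRG and exact minimization give the same rounded point on every ideal subproblem. By induction the two runs then coincide.

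*The cost.* The sweeps use $\tilde O(K\sqrt{\kappa/s})$ participations. Let $I$ and $J$ be the sets of sampled rows and columns. Client $k$ holds $|I\cap\mathcal I_k|\,|J\cap\mathcal M_k|$ entries of the core. It can send them in $\tilde O(1+\min\{|I\cap\mathcal I_k|,|J\cap\mathcal M_k|\})$ participations.

Taking $p$ and $p'$ uniform on $I$ and $J$ shows that these minima sum to at most $a\max\{|I|,|J|\}=\tilde O(as)$. The total is $\tilde O(K\sqrt{\kappa/s}+as)$, and the stated choice of $s$ proves the theorem. ∎

### A.2 An Information Bound for a Random Resolvent

Theorems 2 and 3 both follow from the proposition in this subsection. Its notation is independent of Section A.1.

Let $n=rb$, and divide the coordinates of $\mathbb C^n$ into $r$ groups of size $b$. Let $\ell\ge\log n$ be an integer larger than a suitable absolute constant, and let $t$ be an integer. Assume

$$r\ge\ell^{20},\qquad\ell^{10}\le t\le b,$$

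and set

$$\tau=\ell^{-2},\qquad L=\ell^8,\qquad q=\ell^{50},\qquad m=\lceil t/\ell^8\rceil,\qquad\rho=1-1/t.$$

A GUE matrix $G$ is a Hermitian matrix with density proportional to $\exp(-n\operatorname{tr}G^2/2)$. We use two standard estimates. First, $\Pr(\|G\|>3+x)\le C\exp(-cn(1+x^2))$ for $x\ge0$. Second, the empirical variance of its eigenvalues is at least $3/4$, except with probability $\exp(-cn)$.

All of the following random objects are independent.

- The *public data* are Haar unitaries $O_1,\dots,O_q,W$ and a uniform unit vector $f\in\mathbb C^n$.
- The *private data* are GUE matrices $H_{ij}$ for $i\le L$ and $j\le q$.

A *piece* of $H_{ij}$ is a diagonal $b\times b$ block, or an off-diagonal block together with its adjoint. Distinct pieces are independent. With $\mathrm i=\sqrt{-1}$, define

$$S_i=\frac1{\sqrt q}\sum_jO_jH_{ij}O_j^*,\qquad U_i=\Big(I-\frac{\mathrm i\tau}2S_i\Big)^{-1}\Big(I+\frac{\mathrm i\tau}2S_i\Big),$$

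$$U=WU_L\cdots U_1,\qquad z=(I-\rho U)^{-1}f.$$

Each $S_i$ is GUE and each $U_i$ is unitary. The matrix $U$ is Haar distributed and independent of $(H,O,f)$.

**Proposition 1.** *Let $\mathcal F$ be a $\sigma$-field containing the public data, such that the pieces are conditionally independent given $\mathcal F$. Let $\mathcal D$ be the relative entropy of the conditional law of the private data with respect to their original law. Suppose an $\mathcal F$-measurable vector $\hat z$ satisfies*

$$\Pr\big(\|\hat z-z\|\le\sqrt t/\ell^5\big)\ge1-\ell^{-20}.$$

*Then $\mathbb E\mathcal D>rnt/\ell^{70}$.*

The proof uses five lemmas. The first is the source of the factor $r$.

**Lemma 1.** *With probability at least $1-\exp(-n)$, the following holds simultaneously for all block-diagonal matrices $0\preceq C_j\preceq I$ with $\sum_j\operatorname{tr}C_j\le rt/(q\ell^2)$:*

$$\Big\|\sum_jO_jC_jO_j^*\Big\|_{(t)}\le Ct.$$

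*Proof.* Let the columns of $V_j$ be orthonormal eigenvectors of $C_j$ for its eigenvalues above $1/q$, each chosen with support in one group. The total number of columns is at most $w_0=rt/\ell^2\le n$. Put $Y=[O_1V_1,\dots,O_qV_q]$. Since $C_j\preceq I/q+V_jV_j^*$,

$$\sum_jO_jC_jO_j^*\preceq I+YY^*.$$

It remains to bound $F=\|YY^*\|_{(t)}^{1/2}=\max_\Pi\|\Pi Y\|_F$, where $\Pi$ ranges over orthogonal projections of rank $t$.

First fix the $V_j$. For unit vectors $x$ and $y=(y_j)$, the terms of $x^*Yy=\sum_jx^*O_jV_jy_j$ are independent and centered. They are sub-Gaussian with variance proxies $C\|y_j\|^2/n$. Taking nets of the two unit spheres gives $\mathbb E\|Y\|\le C$, and hence $\mathbb EF\le C\sqrt t$. The function $F$ is $1$-Lipschitz in $(O_j)$. By Fact 4, $F\le(C+1)\sqrt t$ except with probability $\exp(-nt/12)$.

The function $F$ is also $1$-Lipschitz in $(V_j)$. Each column is specified by an index $j$, a group, and a unit vector in $\mathbb C^b$. The admissible families $(V_j)$ therefore have a $1$-net of size at most

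$$(w_0+1)(qr)^{w_0}(C\sqrt n)^{2bw_0}=\exp(O(nt/\ell)).$$

A union bound over the net finishes the proof. ∎

**Lemma 2.** *Suppose $\mathbb E\mathcal D\le rnt/\ell^{70}$. On an enlarged probability space we can write*

$$S_i=B_i+G_i+\Delta_i,\qquad B_i=\mathbb E[S_i\mid\mathcal F],$$

*so that, given $\mathcal F$, the pairs $(S_i,G_i)$ are independent and each $G_i$ is GUE. Moreover, there is an event $\mathcal G\in\mathcal F$ of probability at least $1-2\ell^{-12}$ on which, for every $i$, we have $\|B_i\|\le4$ and*

$$\mathbb E\big[\|\Delta_i\|_{(t)}\mid\mathcal F\big]\le Ct\ell^{-24}.$$

*Proof.* Let $\mathcal G$ be the event on which all of the following hold:

- the conclusion of Lemma 1;
- $\mathcal D\le rnt/\ell^{58}$;
- $\mathbb E[\max_{i,j}\max\{\|H_{ij}\|^2,\|S_i\|^2\}\mid\mathcal F]\le10$.

Markov's inequality and the GUE tail bound give the stated probability. The third condition gives $\|B_i\|\le4$.

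Condition on $\mathcal F$ for the rest of the proof. Use Fact 3 to couple each piece with a Gaussian piece, independently across pieces. The Gaussian pieces form independent GUE matrices $G_{ij}$. Put

$$\Delta_{ij}=H_{ij}-\mathbb EH_{ij}-G_{ij}.$$

Define $G_i$ and $\Delta_i$ from $G_{ij}$ and $\Delta_{ij}$ by the formula that defines $S_i$ from $H_{ij}$. Relative entropy adds over independent pieces, and centering cannot increase a second moment. Hence $\sum_{i,j}\mathbb E\|\Delta_{ij}\|_F^2\le2\mathcal D/n$.

Now assume $\mathcal G$ and fix $i$. The pieces of $\Delta_{ij}$ are independent and centered, and the square of a piece is block diagonal. Therefore $\mathbb E\Delta_{ij}^2$ is block diagonal. We also have

$$\mathbb E\max_j\|\Delta_{ij}\|^2\le C,\qquad\sum_j\operatorname{tr}\mathbb E\Delta_{ij}^2\le\frac{2rt}{\ell^{58}}\le\frac{rt}{q\ell^2}.$$

Apply Lemma 1 to these matrices divided by a constant. It shows that

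$$\Sigma=\mathbb E\Delta_i^2=\frac1q\sum_jO_j(\mathbb E\Delta_{ij}^2)O_j^*$$

satisfies $\|\Sigma\|_{(t)}\le Ct/q$.

Let $\Pi$ project onto the top $t$ eigenvectors of $\Sigma$, and let $\Pi'=I-\Pi$. Then $\mathbb E\|\Pi\Delta_i\|_F^2\le Ct/q$ and $\|\Pi'\Sigma\Pi'\|\le C/q$. Fact 5, applied to the sum over $j$, gives $\mathbb E\|\Pi'\Delta_i\Pi'\|\le C\ell/\sqrt q$. Finally,

$$\|\Delta_i\|_{(t)}\le2\sqrt t\,\|\Pi\Delta_i\|_F+t\|\Pi'\Delta_i\Pi'\|,$$

whose expectation is at most $Ct\ell/\sqrt q=Ct\ell^{-24}$. ∎

Write $\Lambda^kV$ for the $k$-th exterior power of a matrix $V$. Its entries are the $k\times k$ minors of $V$, and it is multiplicative in $V$. Its norm is the product of the $k$ largest singular values. Its trace $e_k(V)$ is the $k$-th elementary symmetric polynomial in the eigenvalues.

For $J\subseteq[n]$, let $\partial_J^*$ be exterior multiplication by the wedge of the basis vectors indexed by $J$, and let $\partial_J$ be its adjoint. Both have norm at most $1$. The standard facts about characters used below can be found in Bump (2013) and Macdonald (1995).

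**Lemma 3.** *Let $G$ be GUE, let $V=\exp(\mathrm i\tau G)$, and let $t/2\le k\le2t$. For all unit vectors $\varphi,\psi\in\Lambda^k\mathbb C^n$,*

$$\mathbb E|\langle\varphi,\Lambda^kV\psi\rangle|^2\le\exp(-c\tau^2t).$$

*Proof.* Under conjugation by $\mathrm U(n)$, the operators on $\Lambda^k\mathbb C^n$ decompose into inequivalent irreducible spaces $E_0,\dots,E_k$. The space $E_h$ has highest weight $(1^h,0,\dots,0,(-1)^h)$ and character $|e_h|^2-|e_{h-1}|^2$. Its dimension is

$$\binom nh^2-\binom n{h-1}^2\ge\frac12\binom nh^2.$$

The law of $V$ is invariant under conjugation. By Schur's lemma, the map $\Phi(Z)=\mathbb E[\Lambda^kV\,Z\,(\Lambda^kV)^*]$ acts on $E_h$ as a scalar $\theta_h$. This scalar is the expected character divided by the dimension, so $|\theta_h|\le1$. The quantity to be bounded is $\langle\varphi\varphi^*,\Phi(\psi\psi^*)\rangle$.

*The case $h>k/2$.* Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $G$. We have $|\operatorname{tr}V|^2=\sum_{u,v}\cos(\tau(\lambda_u-\lambda_v))$. The two GUE estimates imply $|\operatorname{tr}V|/n\le1-\tau^2/4$, except with probability $\exp(-cn)$.

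On this event, apply Cauchy's estimate to $\det(I+\zeta V)$ on the circle $|\zeta|=x=h/(n-h)$, followed by the AM–GM inequality. This gives

$$|e_h(V)|\le x^{-h}\big((1+x)^2-\tau^2x/2\big)^{n/2}\le(n+1)\binom nh\exp(-\tau^2h/8).$$

The last step uses $x^{-h}(1+x)^n\le(n+1)\binom nh$ and $x/(1+x)^2\ge h/(2n)$. The same bound holds with $h-1$ in place of $h$. Since $\tau^2t\ge\ell^6$, it follows that $|\theta_h|\le\exp(-c\tau^2t)$.

*The case $h\le k/2$.* Consider the equivariant map

$$Y\mapsto Z=\sum_{|J|=|J'|=h}Y_{JJ'}\,\partial_J^*\partial_{J'}$$

from operators on $\Lambda^h\mathbb C^n$ to operators on $\Lambda^k\mathbb C^n$. Restrict it to the component with highest weight $(1^h,0,\dots,0,(-1)^h)$. By Schur's lemma, the restriction is a multiple of an isometry onto $E_h$. A matrix unit with $J\cap J'=\emptyset$ lies in this component, since its weight occurs in no other. Evaluating the map there gives

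$$\|Z\|_F^2=\binom{n-2h}{k-h}\|Y\|_F^2.$$

The Gram matrix of the vectors $\partial_J\psi$ has trace $\binom kh\le2^k$. Hence $|\langle\psi,Z\psi\rangle|\le2^k\|Y\|_F$. The projection of $\psi\psi^*$ onto $E_h$ therefore has norm at most

$$2^k\binom{n-2h}{k-h}^{-1/2}\le2^k(2k/n)^{k/4}\le\exp(-k).$$

Adding the two cases gives $\exp(-c\tau^2t)+(k+1)\exp(-k)$, which proves the lemma. ∎

The next lemma transfers this decay from the Gaussian matrix to the true one. The error $\Delta_i$ may depend on $G_i$ in any way, and we handle this dependence by complex interpolation.

**Lemma 4.** *In the setting of Lemma 2, let*

$$\mathcal E_i=\{\|S_i\|\le3,\ \|G_i\|\le3,\ \|\Delta_i\|_{(t)}\le\tau^2t\}.$$

*On $\mathcal G$, for every random scalar $\omega$ with $|\omega|\le1$ and every $t/2\le k\le2t$,*

$$\big\|\mathbb E[\omega\,\mathbf 1_{\mathcal E_i}\Lambda^kU_i\mid\mathcal F]\big\|\le\exp(-t/\ell^6).$$

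*Proof.* Condition on $\mathcal F$ and put

$$V=\exp(\mathrm i\tau B_i/2)\exp(\mathrm i\tau G_i)\exp(\mathrm i\tau B_i/2),\qquad Z=U_iV^*-I.$$

Always $\|Z\|\le2$. On $\mathcal E_i$, Taylor expansion shows that both $U_i-\exp(\mathrm i\tau S_i)$ and $V-\exp(\mathrm i\tau(B_i+G_i))$ have norm $O(\tau^3)$. Duhamel's formula gives

$$\|\exp(\mathrm i\tau S_i)-\exp(\mathrm i\tau(B_i+G_i))\|_{(t)}\le\tau\|\Delta_i\|_{(t)}.$$

Thus $\|Z\|_{(k)}\le C\tau^3t$ on $\mathcal E_i$.

For unit vectors $\varphi,\psi$, define the polynomial

$$F(\zeta)=\mathbb E\big[\omega\,\mathbf 1_{\mathcal E_i}\langle\varphi,\Lambda^k(I+\zeta Z)\,\Lambda^kV\psi\rangle\big].$$

We must bound $|F(1)|$. On the circle $|\zeta|=3$,

$$|F(\zeta)|\le\mathbb E\big[\mathbf 1_{\mathcal E_i}\exp(3\|Z\|_{(k)})\big]\le\exp(C\tau^3t).$$

For small $\zeta$, use the expansion

$$\Lambda^k(I+\zeta Z)=\sum_{|J|=|J'|}\zeta^{|J|}\det(Z_{JJ'})\,\partial_J^*\partial_{J'}.$$

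Here $|\det Z_{JJ'}|\le2^{|J|}$. The matrix $B_i$ is fixed, so Lemma 3 gives

$$\mathbb E|\langle\varphi,\partial_J^*\partial_{J'}\Lambda^kV\psi\rangle|\le\exp(-c\tau^2t).$$

On the circle $|\zeta|=1/(2n^2)$ we therefore have

$$|F(\zeta)|\le\exp(-c\tau^2t)\sum_h\binom nh^2n^{-2h}\le\exp(1-c\tau^2t).$$

In Hadamard's three-circles theorem at radius $1$, the inner circle has weight $\log3/\log(6n^2)\ge1/(3\ell)$. Consequently

$$\log|F(1)|\le1-\frac{ct}{3\ell^5}+\frac{Ct}{\ell^6}\le-\frac t{\ell^6}.\qquad∎$$

We now construct the test vector. Write $e_j=e_j(U)$, and let $h_j=\operatorname{tr}\operatorname{Sym}^jU$ be the complete symmetric polynomial in the eigenvalues of $U$. Define

$$F_k=\sum_{j=0}^k(-1)^je_jU^{k-j},\qquad\Xi_p=\sum_{j=0}^{m-1}\Big(1-\frac jm\Big)h_jF_{p-j},\qquad\xi=\sum_{p=t}^{2t-1}\Xi_pf.$$

The matrix $F_k$ is the coefficient of $x^k$ in the adjugate $\det(I-xU)(I-xU)^{-1}$. Each of its entries is therefore a signed sum of at most $n^{2k}$ minors of $U$ of order $k$.

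**Lemma 5.** *We have $\mathbb E\langle\xi,z\rangle\ge t/10$ and $\mathbb E\|\xi\|^2\le Ct\ell^8$.*

*Proof.* For $0\le j<i$, let $s_{i,j}$ be the Schur function of the hook $(j+1,1^{i-j-1})$, and put $s_{i,-1}=s_{i,i}=0$. Schur functions with at most $n$ rows are orthonormal under Haar measure. For $i\ge1$, the Pieri and Murnaghan–Nakayama rules give

$$h_je_{i-j}=s_{i,j}+s_{i,j-1},\qquad\operatorname{tr}U^i=\sum_{j<i}(-1)^{i-j-1}s_{i,j}.$$

Collecting powers of $U$, we obtain $\Xi_p=\sum_{i=0}^pc_iU^{p-i}$, where

$$c_0=1,\qquad c_i=\frac1m\sum_{j<\min\{i,m\}}(-1)^{i-j}s_{i,j}\quad(i\ge1).$$

For $i\ge1$, orthonormality gives $\mathbb E|c_i|^2\le1/m$ and $\mathbb E[\bar c_i\operatorname{tr}U^i]\in[-1,0]$.

Multiplying $U$ by a scalar phase preserves its law, so terms of different degrees in $U$ are orthogonal. The matrix $\Xi_p$ has degree $p$. Using $z=\sum_{p\ge0}\rho^pU^pf$ and $\mathbb Eff^*=I/n$, we get

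$$\mathbb E\langle\xi,z\rangle=\sum_{p=t}^{2t-1}\rho^p\Big(1+\frac1n\sum_{i=1}^p\mathbb E[\bar c_i\operatorname{tr}U^i]\Big)\ge t\rho^{2t}\Big(1-\frac{2t}n\Big)\ge\frac t{10}.$$

Similarly,

$$\mathbb E\|\Xi_pf\|^2=\sum_i\mathbb E|c_i|^2+\frac2n\operatorname{Re}\sum_{i<i'}\mathbb E[\bar c_{i'}c_i\operatorname{tr}U^{i'-i}].$$

In the last sum, terms with $i=0$ have modulus at most $1$.

For $i\ge1$, the Murnaghan–Nakayama rule expands $s_{i,j}\operatorname{tr}U^{i'-i}$ as a signed sum over shapes obtained by adding a connected border strip. At most two of these shapes are hooks, because the strip must then lie entirely in the first row or entirely in the first column. Such a term therefore has modulus at most $m\cdot2/m^2=2/m$.

Since $p<2t\le n$, we conclude that $\mathbb E\|\Xi_pf\|^2\le Ct/m\le C\ell^8$. Summing over the $t$ orthogonal degrees proves the second claim. ∎

*Proof of Proposition 1.* Suppose that $\mathbb E\mathcal D\le rnt/\ell^{70}$. We will contradict Lemma 5.

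*Step 1: the mean squared error is small.* Expanding the resolvent gives

$$\|z\|^2=\frac{1+2\operatorname{Re}\zeta}{1-\rho^2},\qquad\zeta=\sum_{k\ge1}\rho^kf^*U^kf.$$

Since $\mathbb E|\operatorname{tr}U^k|^2=\min\{k,n\}$,

$$\mathbb E|f^*U^kf|^2=\frac{n+\mathbb E|\operatorname{tr}U^k|^2}{n(n+1)}\le\frac2n.$$

The terms of $\zeta$ are orthogonal and $1/(1-\rho^2)\le t$, so $\mathbb E|\zeta|^2\le2t/n\le2/r$. It follows that $\mathbb E\|z\|^4\le Ct^2$ and $\Pr(\|z\|>2\sqrt t)\le\ell^{-20}$.

Replace $\hat z$ by its projection onto the ball of radius $2\sqrt t$. Its error is at most $\sqrt t/\ell^5$ outside an event of probability $2\ell^{-20}$. Cauchy–Schwarz on that event gives $\mathbb E\|z-\hat z\|^2\le Ct\ell^{-10}$. By Lemma 5,

$$|\mathbb E\langle\xi,z-\hat z\rangle|\le Ct/\ell.\tag{4}$$

*Step 2: exceptional events contribute little.* Let $\mathcal E=\mathcal G\cap\bigcap_i\mathcal E_i$. Lemma 2, Markov's inequality and the GUE tail bound give

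$$\Pr(\mathcal E^c)\le2\ell^{-12}+CL\ell^{-20}\le C\ell^{-12}.$$

Therefore

$$|\mathbb E[\mathbf 1_{\mathcal E^c}\langle\xi,\hat z\rangle]|\le2\sqrt t\,\big(\Pr(\mathcal E^c)\,\mathbb E\|\xi\|^2\big)^{1/2}\le Ct/\ell^2.\tag{5}$$

*Step 3: the remaining correlation is tiny.* Each coordinate of $\xi$ is a sum of $\exp(O(t\ell))$ terms, with $\mathcal F$-measurable coefficients of modulus at most $1$. Each term is $h_j$ times an entry of

$$\Lambda^kU=\Lambda^kW\,\Lambda^kU_L\cdots\Lambda^kU_1,$$

where $j<m$ and $t/2\le k\le2t$.

Expand $h_j=\operatorname{tr}(\operatorname{Sym}^jW\operatorname{Sym}^jU_L\cdots\operatorname{Sym}^jU_1)$ in matrix entries. This produces at most $n^{m(L+1)}=\exp(O(t\ell))$ products $\omega_0\omega_1\cdots\omega_L$. Every factor has modulus at most $1$. The factor $\omega_0$ is public, and $\omega_i$ depends only on $U_i$.

Given $\mathcal F$, the variables with different indices $i$ are independent. The conditional expectation of each resulting term, multiplied by $\mathbf 1_{\mathcal E}$, therefore factors into $L$ operators of the form in Lemma 4. Hence

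$$\|\mathbb E[\mathbf 1_{\mathcal E}\xi\mid\mathcal F]\|\le\exp\big(O(t\ell)-Lt/\ell^6\big)=\exp\big(O(t\ell)-t\ell^2\big).$$

Since $\hat z$ is $\mathcal F$-measurable and has norm at most $2\sqrt t$,

$$|\mathbb E[\mathbf 1_{\mathcal E}\langle\xi,\hat z\rangle]|\le1.\tag{6}$$

Adding (4), (5) and (6) gives $|\mathbb E\langle\xi,z\rangle|\le Ct/\ell$. For large $\ell$ this contradicts Lemma 5. ∎

### A.3 Proof of Theorem 2

We first express $z$ through a linear system that fits on a grid. Take unknowns $x_0,\dots,x_L$ and $u_{ij},v_{ij}$ in $\mathbb C^n$, subject to

$$\begin{aligned}
u_{ij}-\tfrac12O_j^*(x_{i-1}+x_i)&=0,\\
v_{ij}-H_{ij}u_{ij}&=0,\\
x_i-x_{i-1}-\mathrm i\tau q^{-1/2}\textstyle\sum_jO_jv_{ij}&=0,\\
x_0-\rho Wx_L&=f.
\end{aligned}\tag{7}$$

The first three lines say that $x_i=U_ix_{i-1}$, and the last then gives $x_0=z$. Let $\mathbf M$ be the matrix of (7) and let $\mathbf z$ be its solution. The system has $D=2qL+L+1$ vector unknowns. Divide $\mathbf M$ into an $rD\times rD$ grid of $b\times b$ blocks. Each block is either public or determined by a single piece.

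**Lemma 6.** *There is a number $\Gamma=\ell^{O(1)}$ with the following properties. If all $\|H_{ij}\|\le3$, then $\|\mathbf M\|\le\Gamma$ and $\|\mathbf M^{-1}\|\le\Gamma t$. With probability at least $1-\ell^{-21}$, the vector $\nu=(\mathbf M^*)^{-1}\mathbf z$ satisfies*

$$\|\nu\|_\infty\le\Gamma t^{3/2}/\sqrt n.\tag{8}$$

*Proof.* Fix $H$ and $O$ with all $\|H_{ij}\|\le3$. The bound on $\|\mathbf M\|$ is immediate.

Give (7) an arbitrary unit right-hand side, with last block $f_0$. Since $\|(I-\mathrm i\tau S_i/2)^{-1}\|\le1$, the first three lines determine all unknowns from $x_0$, with total norm at most $\ell^{O(1)}(1+\|x_0\|)$. They also give $x_L=U_L\cdots U_1(x_0+f_1)$, where $\|f_1\|\le\ell^{O(1)}$ and $f_1$ does not depend on $W$. The last line becomes

$$x_0=(I-\rho U)^{-1}(f_0+\rho Uf_1).$$

As $\|(I-\rho U)^{-1}\|\le t$, this bounds $\|\mathbf M^{-1}\|$.

Next, $\mathbb E\|(I-\rho U)^{-1}\|_F^2=n/(1-\rho^2)\le nt$. So this squared norm is at most $nt\ell^{22}$, except with probability $\ell^{-22}$. The eigenbasis of $U$ may be taken to be Haar and independent of the eigenvalues. A coordinate of a fixed unit vector in this basis exceeds $\ell/\sqrt n$ in modulus with probability at most $\exp(-\ell^2/2)$.

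Apply this to the vectors $f_0,f_1$ arising from each standard basis right-hand side, and take a union bound. Every column of $\mathbf M^{-1}$ then has norm at most $\ell^{O(1)}\sqrt t$.

A coordinate of $\nu$ is the inner product of such a column with $\mathbf z$. It is thus a linear form in $f$ of norm at most $\ell^{O(1)}t^{3/2}$. Since $f$ is uniform and independent of $\mathbf M$, one more union bound gives (8). The event that some $\|H_{ij}\|>3$ has negligible probability. ∎

*The instance.* Rescale so that $\varepsilon=1$ and $\lambda=1/\kappa$. For a large constant $C_1$, set

$$\ell=\lceil\log\kappa\rceil,\qquad r=\lfloor R/D\rfloor,\qquad t=b=\Big\lfloor\Big(\frac{\kappa}{gR\,\ell^{C_1}}\Big)^{1/3}\Big\rfloor,\qquad n=rb.$$

If the constant in Theorem 2 is large enough, the assumptions of Section A.2 hold. We also have

$$N=M=2gRb\le\min\{\kappa,\,4gDn\},\qquad\kappa\ge gnt^2\ell^{C_1}.$$

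Draw $g$ independent copies of (7). Represent each complex entry by the usual real $2\times2$ matrix, and place one copy of $\mathbf M/\Gamma$ in each grid. All other entries are zero. Except with negligible probability, every row has norm at most $1$. On invalid inputs we let the protocol act arbitrarily within its participation budget.

Use the losses $l_i(x)=|x-y_i|$. Within each copy, $y$ is the real form of the right-hand side of (7) multiplied by $\sigma/\Gamma$, where

$$\sigma=\frac{\kappa\sqrt n}{N\Gamma^2t^{3/2}}.$$

All other labels are zero.

The objective separates over the copies. Consider a copy satisfying (8). At $w=\sigma\mathbf z$, all its residuals vanish, and the gradient of the regularizer is $(\sigma/\kappa)\mathbf M^*\nu$. Our choice of $\sigma$ gives $(\sigma/\kappa)\|\nu\|_\infty\le1/(N\Gamma)$, so a subgradient of the losses cancels this gradient. The minimizer on this copy is therefore exactly $\sigma\mathbf z$.

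*Accuracy.* Suppose a protocol solves (1) with $T$ participations. By strong convexity, a successful output lies within $\sqrt{2\kappa}$ of the minimizer $w^*$. Repeat the protocol $O(\log\ell)$ times, and choose the output whose median distance to all outputs is smallest. With probability at least $1-\ell^{-21}$, the result satisfies $\|\hat w-w^*\|^2\le18\kappa$.

In each copy, let $\hat z$ be the $x_0$-part of $\hat w/\sigma$. On the event just described, the sum of $\|\hat z-z\|^2$ over the copies satisfying (8) is at most

$$\frac{18\kappa}{\sigma^2}=\frac{18N^2\Gamma^4t^3}{\kappa n}\le\frac{288D^2\Gamma^4}{\ell^{C_1}}\,gt\le\frac{gt}{\ell^{31}},$$

provided $C_1$ is large enough. At most $g\ell^{-21}$ of these copies can have error above $\sqrt t/\ell^5$. Averaged over all copies, the probability of such an error is therefore $O(\ell^{-21})$.

*Information.* Let $\mathcal F$ be generated by the public data of all copies, all random coins of the protocol, and all replies.

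Fix the public data and the coins. The server's choices and messages are then functions of earlier replies. Clients outside the grids hold only zeros, so their replies are determined by the earlier transcript. Every other reply has $O(b\ell)$ bits. The number of possible transcripts is thus at most $\exp(O(Tb\ell\log\ell))$.

Each reply depends on the earlier transcript and on at most one piece. The private inputs that produce a given transcript therefore form a product set over the pieces. Hence the pieces are conditionally independent given $\mathcal F$.

Their conditional law is the original law restricted to this product set. Its relative entropy is the negative logarithm of the probability of the transcript, and it is the sum of the relative entropies of the copies. Taking expectations gives

$$\sum_{\text{copies}}\mathbb E\mathcal D\le O(Tb\ell\log\ell).$$

By Markov's inequality, some copy has both its failure probability and its value of $\mathbb E\mathcal D$ at most three times the respective averages. Its failure probability is below $\ell^{-20}$, so Proposition 1 applies to it. We obtain

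$$T\ge\frac{g\,rnt}{b\,\ell^{72}}=\frac{gr^2t}{\ell^{72}}\ge\frac{(g^2R^5\kappa)^{1/3}}{\ell^{O(1)}}.$$

Since $aK^2=\Theta(g^2R^5)$, the theorem follows. ∎

### A.4 Proof of Theorem 3

For the upper bound, the clients can send their entries to $O(\log d)$ bits of precision, at a cost of $\tilde O(d^2)$ bits. Alternatively, apply Fact 1 to $\|Xw-y\|^2$ with $\gamma=\chi^{-2}$, after normalizing $\|y\|=1$. This takes $\tilde O(\chi)$ sweeps of $\tilde O(Rd)$ bits each.

For the lower bound, set

$$\ell=\lceil\log d\rceil,\qquad r=\lfloor R/D\rfloor,\qquad n=rb,\qquad t=\min\{b,\lfloor\chi/\Gamma^2\rfloor\}.$$

Let $X$ be the real form of $\mathbf M/\Gamma$, padded with an identity matrix. Let $y$ be the real form of the right-hand side of (7) divided by $\Gamma$, padded with zeros. By Lemma 6, except with negligible probability, the singular values of $X$ lie in $[1/\chi,1]$ and $\|\mathbf z\|\le\Gamma t$.

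Repeat the protocol $O(\log\ell)$ times as in Section A.3. With probability at least $1-\ell^{-20}$, this estimates $z$ to within $3\Gamma t/d\le\sqrt t/\ell^5$. The pieces are again conditionally independent given the transcript, the coins and the public data, and $\mathbb E\mathcal D$ is at most the number of bits sent by the clients. By Proposition 1, the original protocol sends at least

$$\frac{rnt}{\ell^{71}}\ge\frac{Rd\,\min\{b,\chi\}}{\ell^{O(1)}}$$

bits. Since $Rb=d/2$, this is the stated bound. ∎
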